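\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{mathrsfs}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\pret}{F_\tau}
\newcommand{\proj}{\mathscr{P}_\tau}
\newcommand{\brid}{\hat\beta_{ridge}(\tau)}
\newcommand{\bridj}{\hat\beta_{ridge,j}(\tau)}
\newcommand{\bols}{\hat\beta^{ols}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title[Preconditioning and ridge regression]{A note deriving the ridge
relationship for preconditioned sparse regression from one-variable calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After generalized Puffer preconditioning, every local minimum of a sparse
penalized regression is tied, coordinate by coordinate, to the ridge estimator
\citep{rohe2014}. This note gives a short proof of that result (Theorem 1).
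One line of matrix multiplication and the sign of an ordinary derivative
replace a computation with two singular value decompositions and the calculus
of generalized subgradients. The original statement tacitly assumes that the
penalty is continuous at zero; Theorem 2 shows that it fails for every regular
sparse penalty that is not. Theorem 3 carries the same proof to designs of any
shape and rank, so that it also yields the known relationships with ordinary
least squares (OLS) and its p-values.
\end{abstract}

\maketitle

\section{Introduction}

To precondition the Lasso \citep{tibshirani1996} is to transform the data
before fitting, so that correlated predictors do less harm. Several such
transformations have been studied \citep{paul2008, wauthier2013, jia2015}. For
a generalized Puffer transformation, the main result of
\citet[Theorem 3]{rohe2014} compares the preconditioned estimator with ridge
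regression on the untransformed data. That result allows non-convex penalties
and covers all local minima. This note proves it from the definitions, with no
auxiliary lemma and no nonsmooth analysis.

Everything below is deterministic. The response is an arbitrary vector, and no
model connects it to the design.

\subsection{Preliminaries}

Let $\X \in \R^{n\times p}$, $Y \in \R^n$, $\tau \ge 0$, and $\lambda \ge 0$.
Until Section \ref{general}, the setting is that of Rohe's theorem: $p \ge n$
and $\X$ has full row rank. Write the skinny singular value decomposition
(SVD) as $\X = UDV'$, so that $U$ is an $n \times n$ orthogonal matrix. Define
\begin{equation}\label{defs}
\pret = U(D^2+\tau I)^{-1/2}U'
\quad\mbox{and}\quad
\proj(v) = \X'(\X\X'+\tau I)^{-1}\X v .
\end{equation}
The matrix $\pret$ is the generalized Puffer transformation. For a penalty
$\pen:\R\to\R_+$, the preconditioned estimator minimizes
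\begin{equation}\label{objective}
Q(b) = \frac12\|\pret Y - \pret \X b\|_2^2 + \lambda\sum_j \pen(b_j).
\end{equation}

The ridge estimator \citep{hoerl1970} is $\brid = (\X'\X+\tau I)^{-1}\X'Y$,
with the Moore-Penrose pseudoinverse when $\tau = 0$. Equivalently, for every
$\tau \ge 0$, it is the only vector $b$ in the row space of $\X$ that solves
the normal equations\footnote{The matrix $\X'\X+\tau I$ maps the row space
bijectively onto itself, its (pseudo)inverse undoes this map, and $\X'Y$ lies
in the row space.}
\begin{equation}\label{normal}
(\X'\X+\tau I)\,b = \X'Y .
\end{equation}

\begin{definition}\label{regular} \citep[Definition 2]{rohe2014}
A \textbf{regular sparse penalty} is a function $\pen$ such that
\begin{enumerate}
\item $\pen'(x)$ exists exactly when $x \ne 0$;
\item $\pen$ is even;
\item $\pen$ is nondecreasing on $[0,\infty)$;
\item $|\pen'(x)| \to 1$ as $x \to 0$.
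\end{enumerate}
\end{definition}

Suitably scaled, the Lasso, the elastic net, SCAD \citep{fan2001}, and MC+
\citep{zhang2010} are examples. All four are continuous.

\section{Recovering ridge regression}

The next theorem is Rohe's main result, with the role of continuity made
explicit.

\begin{theorem}\label{main} \citep[Theorem 3]{rohe2014}
Suppose that $\pen$ is a regular sparse penalty and $\hat\beta$ is a local or
global minimizer of $Q$.
\begin{enumerate}
\item[(a)] For each $j$ with $\hat\beta_j \ne 0$,
\[\bridj - \proj(\hat\beta)_j = \lambda\,\pen'(\hat\beta_j).\]
\item[(b)] For each $j$ with $\hat\beta_j = 0$, provided that $\pen$ is
continuous at zero,
\[|\bridj - \proj(\hat\beta)_j| \le \lambda .\]
\end{enumerate}
\end{theorem}

The reason is that $\brid - \proj(b)$ is the negative gradient of the squared
error term in Equation \eqref{objective}. At a nonzero coordinate, the slope
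of the penalty must cancel the slope of that term. Near a zero coordinate, the
penalty contributes a slope of size about $\lambda$. If the squared error were
steeper than this, then $Q$ would run downhill straight through the kink. The
Appendix has the proofs of this theorem and the two that follow.

\subsection{Continuity matters}

Rohe's statement does not mention continuity, and Definition \ref{regular}
does not imply it. It enters his proof through the generalized subgradients of
\citet{clarke1990}, in the step that confines the subgradients at zero to
$[-1,1]$. Writing it into part (b) gives up nothing, because no other regular
sparse penalty satisfies the conclusion.

\begin{theorem}\label{jump}
Suppose that $\pen$ is a regular sparse penalty that is discontinuous at zero.
For every $\X$ of full row rank and every $\tau \ge 0$, there exist $Y$ and
$\lambda>0$ such that $\hat\beta = 0$ is the unique global minimizer of $Q$
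and
\[\max_j |\bridj - \proj(\hat\beta)_j| = 2\lambda .\]
\end{theorem}

One such penalty is $\pen(x) = |x| + \mathbf{1}\{x \ne 0\}$. By Theorem
\ref{jump}, Theorem \ref{main} covers every penalty for which the original
statement is true.

\section{Generalizing to other designs}\label{general}

Now let $\X$ be any matrix of rank $k \ge 1$. In $\X = UDV'$, keep only the
$k$ positive singular values, so that $U\in\R^{n\times k}$ and
$V\in\R^{p\times k}$ have orthonormal columns. Define $\pret$, $\proj$, $Q$,
and $\brid$ as before, with pseudoinverses when $\tau = 0$. Let
$t_\lambda(x) = \mathrm{sign}(x)\max(|x|-\lambda,0)$ denote soft thresholding,
applied to a vector one coordinate at a time.

\begin{theorem}\label{anydesign}
Theorem \ref{main} holds for every nonzero $\X$, whatever its shape and rank.
In particular, if $\pen(x) = |x|$, then every minimizer of $Q$ satisfies
\begin{equation}\label{fixed}
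\hat\beta = t_\lambda\big(\brid + \hat\beta - \proj(\hat\beta)\big).
\end{equation}
\end{theorem}

Suppose that $\X$ has full column rank and $\tau = 0$. Then $\proj$ is the
identity and $\brid$ is the OLS estimator $\bols$. Equation \eqref{fixed}
becomes $\hat\beta = t_\lambda(\bols)$, which is Theorem 1 of
\citet{rohe2014}.\footnote{The threshold is $\lambda$ when the squared error
carries the factor $1/2$, as in Equation \eqref{objective}. Rohe includes this
factor for general penalties, but omits it from his definition of the Lasso.}

Next, replace $\X$ by $\X N$, where $N$ is diagonal with
$N_{jj} = \sqrt{[(\X'\X)^{-1}]_{jj}}$. The OLS estimator for this design is
$N^{-1}\bols$, so the preconditioned Lasso selects variable $j$ exactly when
$|\bols_j|/N_{jj} > \lambda$. Up to a factor that does not depend on $j$, this
ratio is the absolute value of the usual test statistic. Selection is
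therefore by marginal p-value, which is the content of Theorem 2 of
\citet{rohe2014}.

\section{Discussion}

The closest earlier argument is Rohe's own, and I know of no other proof of
his theorem. Both proofs examine first order conditions, and the observation
that the preconditioned gradient contains the ridge estimator is his. The
simplification lies in how the two steps are carried out.

To identify the gradient, his Lemma 2 passes from the skinny SVD to the full
SVD and reassembles $(\X'\X+\tau I)^{-1}$ through a chain of seven equalities.
Here, a candidate is substituted into the normal equations. The right singular
vectors play no part, no $p\times p$ matrix is inverted, and the same line
covers $\tau>0$ and $\tau=0$. To handle the kink, he imports the optimality
condition for generalized subgradients, together with their values for the
penalty. Here, it is enough that a function whose derivative has a fixed sign
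is monotone. This step also asks less of the penalty: Clarke's subdifferential
collapses to $\{\pen'(x)\}$ only under strict differentiability, which is more
than Definition \ref{regular} provides. Moreover, the proof of Theorem
\ref{main} never uses conditions (2) and (3), and it needs $\hat\beta$ to be
locally minimal only along each coordinate.

The ingredients are classical, and no novelty is claimed for them. The formula
$\brid = \X'(\X\X'+\tau I)^{-1}Y$ is the dual form of ridge regression
\citep{saunders1998}. \citet{wang2016} derive it from the Woodbury formula and
reach $\tau = 0$ as a limit; checking it by multiplication is the familiar
``push-through'' argument (e.g.\ \citealp{hsu2020}). Reading off the sign of a
partial derivative on both sides of zero is a device in Lemma 1 of
\citet{fan2001}, where the penalty dominates the loss instead of the reverse.
Optimality conditions for non-convex penalties appear in \citet{lv2009} and
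\citet{loh2013}, and \citet[Proposition 2]{foucart2022} avoids
subdifferentials for convex Lasso-type problems. Equation \eqref{fixed} is the
fixed point equation of iterative soft thresholding \citep{daubechies2004},
written for the preconditioned data. Finally, a different link between ridge
regression and a transformed Lasso is given by the lava estimator
\citep[Theorem 3.1]{chernozhukov2017}, whose transformation has the Puffer
transformation as a rescaled limit \citep{cevid2020}. None of these results is
assumed in the Appendix.

\appendix
\section{}

\noindent\textbf{Proof for Theorem \ref{main}}
\begin{proof}
Put $W = \pret'\pret = U(D^2+\tau I)^{-1}U'$. Because $U$ is orthogonal,
$W = (\X\X'+\tau I)^{-1}$. The vector $\X'WY$ lies in the row space of $\X$
and solves Equation \eqref{normal},
\[(\X'\X+\tau I)\X'WY = \X'(\X\X'+\tau I)WY = \X'Y,\]
so it is $\brid$. Thus $r(b) := \X'W(Y-\X b)$ equals $\brid-\proj(b)$.
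Differentiating Equation \eqref{objective},
\[\frac{\partial Q}{\partial b_j}(b) = \lambda\,\pen'(b_j) - r_j(b)
\quad\mbox{whenever } b_j \ne 0 .\]
If $\hat\beta_j \ne 0$, this derivative vanishes at $\hat\beta$, which is (a).

For (b), suppose that $\hat\beta_j = 0$ and $|r_j(\hat\beta)| > \lambda$. Vary
$b_j$, holding the other coordinates at those of $\hat\beta$. As $b_j \to 0$,
we have $|\lambda\,\pen'(b_j)| \to \lambda$ and $r_j(b) \to r_j(\hat\beta)$.
So $\partial Q/\partial b_j$ has the sign of $-r_j(\hat\beta)$ for all small
$b_j \ne 0$, positive or negative. Being continuous at $b_j = 0$, $Q$ is then
strictly monotone in $b_j$ on an interval around zero. This is impossible at a
local minimizer.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{jump}}
\begin{proof}
By conditions (2) and (3), a discontinuity at zero means that there is a
$\delta>0$ with $\pen(x) \ge \pen(0)+\delta$ for all $x \ne 0$. Subtracting a
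constant from $\pen$, assume that $\pen(0)=0$. The ridge estimator is a
nonzero linear function of the response, so some response $Y_0$ gives
$\max_j|\bridj| = 2$. Take $0<\lambda<2\delta/\|\pret Y_0\|_2^2$ and
$Y = \lambda Y_0$. For every $b \ne 0$,
\[Q(b) \ge \lambda\delta > \frac{\lambda^2}{2}\|\pret Y_0\|_2^2 = Q(0).\]
Hence $\hat\beta=0$ is the unique global minimizer. Finally, $\proj(0)=0$, and
the response $Y$ gives $\max_j|\bridj| = 2\lambda$.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{anydesign}}
\begin{proof}
Put $A = \X\X'+\tau I$ and $W = \pret'\pret = U(D^2+\tau I)^{-1}U'$. The proof
of Theorem \ref{main} used the equality $W = A^{-1}$ only through
\[\X'AW = \X' \quad\mbox{and}\quad W\X = A^{-1}\X .\]
Since $AU = U(D^2+\tau I)$, we have $AW = UU'$. Together with $UU'\X = \X$,
this gives the first identity, and it gives the second when $\tau>0$. When
$\tau=0$, the second holds because $W = UD^{-2}U'$ is the pseudoinverse of
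$A = UD^2U'$.

Now let $\pen(x)=|x|$ and $r = \brid-\proj(\hat\beta)$. If
$\hat\beta_j \ne 0$, then $r_j = \lambda\,\mathrm{sign}(\hat\beta_j)$ by (a).
If $\hat\beta_j = 0$, then $|r_j| \le \lambda$ by (b). In both cases
$t_\lambda(\hat\beta_j+r_j) = \hat\beta_j$, which is Equation \eqref{fixed}.
\end{proof}

\end{document}
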